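# How the Starting Point Limits Primal-Dual Affine Scaling and its Power Series Extension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Monteiro, Adler and Resende bounded the number of iterations of primal-dual affine scaling, and of its power series extension of order $r$, in terms of the ratio $\varphi$ of the largest to the smallest initial complementarity product. This ratio can be exponential in the size of the input. We determine how far the dependence on it can be reduced.

For $r=1$ we give linear programs with $n$ variables, whose data and starting points have $O(n)$-bit entries, on which every choice of positive step sizes (common to the primal and the dual) needs $2^{n-8}$ iterations to halve the duality gap. More generally, the worst case is $\Theta(n\varphi)$ iterations when $\varphi\ge2$ and $n\ge 2\log_2(n\varphi)$.

For any fixed $r$, on convex quadratic programs with real data, the best constant step size chosen from $n$ and $\varphi$ halves the gap in $(n\varphi)^{\gamma_r}$ iterations up to logarithmic factors, provided $\varphi\ge2$ and $n$ exceeds a fixed power of $\log(n\varphi)$. The exponents are $\gamma_r=1,\frac23,\frac23,\frac35,\frac35,\dots$ for $r=1,2,3,\dots$. Thus the original exponent $(r+1)/2r$ is optimal for odd $r$, while every even order attains the exponent of the next odd order.

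## 1. Introduction

Monteiro, Adler and Resende [12] showed that an interior point algorithm can be polynomial without taking any centering step. Their algorithm replaces the weighted barrier path through the current iterate by its Taylor polynomial of degree $r$ and takes a step of constant size. The case $r=1$ is primal-dual affine scaling. Let $\varphi$ be the ratio of the largest to the smallest product $x_iz_i$ at the starting point. Apart from logarithmic terms, which include the accuracy, their step size (98) gives $O\big((n\varphi)^{(r+1)/2r}\big)$ iterations.

This bound is polynomial for a well centered start, but not for a general one. In contrast, potential reduction [8] depends on the start only through $\log\varphi$. It is natural to ask whether the power of $\varphi$ in [12] comes from the analysis, from the cautious step size, or from the direction itself.

The earlier negative results closest to this question are of three kinds:

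- (a) Boundary behavior. Megiddo and Shub [10] showed that a continuous primal affine scaling trajectory can pass near all vertices of a Klee–Minty cube [7]. This does not bound the number of steps of a discrete algorithm.
- (b) Bounds for algorithms confined to a neighborhood of the central path. Deza, Nematollahi and Terlaky [4] use redundant constraints, and their bounds are sublinear in $n$. The bounds of Allamigeon et al. [1] [2] are exponential in $n$, but the data have exponential bit size.
- (c) Bounds that allow long steps. Todd [15] proved that primal-dual affine scaling can need about $n^{1/3}$ iterations to reduce the gap by a constant factor. Todd and Ye [16] extended this to other long-step methods.

We first show that no step size rule makes primal-dual affine scaling polynomial from an arbitrary start. Halving the gap can take $\Omega(n\varphi)$ iterations, which is sharp, and $O(\log\varphi)$ variables suffice for this. The iterates need only be interior. The result covers ratio tests, the potential-based steps of [11], and steps chosen with full knowledge of the problem. It also covers the Dikin-type direction of Jansen, Roos and Terlaky [6]. For $\varphi=2$ it gives $\Omega(n)$ in place of the $n^{1/3}$ of [15].

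We then treat every fixed order $r$, with a constant step as in [12]. Put

$$\nu=\lfloor r/2\rfloor+1,\qquad \gamma_r=\frac{\nu}{2\nu-1}. \tag{1}$$

We prove that $\gamma_r$ is the correct exponent of $n\varphi$ for convex quadratic programming. For odd $r$ it equals $(r+1)/2r$. For even $r$ it is smaller, because the leading errors of successive steps cancel. For example, under the hypotheses of theorem 4.6 of [12], a longer step lowers the bound for $r=2$ from $O(n^{3/4}L^{3/2})$ to $O(n^{2/3}L^{4/3}+n^{1/2}L^{3/2})$, where $L$ is the input size.

Several ingredients are borrowed. Repeated folding underlies the examples of Klee and Minty [7] and Murty [13], and the construction of Ben-Tal and Nemirovski [3]. Repeated constraints act as weights in [4]. Correcting an invariant so that errors telescope is standard in numerical integration [5], and Taylor methods for linear differential equations show a related dependence on the order modulo 4 [14].

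Section 2 fixes notation and explains the idea of the examples. Section 3 treats affine scaling. Sections 4 and 5 prove the upper and lower bounds for order $r$, and section 6 lists what remains open.

## 2. Motivation

We write $\ln$ and $\log$ for logarithms to the bases $e$ and $2$, and $X$ for $\mathrm{diag}(x)$. Consider

$$(P)\qquad \text{minimize } c^Tx+\tfrac12x^TQx\quad\text{subject to } Ax=b,\ x\ge0,$$

where $x\in\mathbb R^n$, $A$ has full row rank, and $Q$ is symmetric positive semidefinite. We assume that

$$W=\{w=(x,y,z):\ Ax=b,\ -Qx+A^Ty+z=c,\ x>0,\ z>0\}$$

is nonempty. Let $f(w)$ be the vector of products $x_iz_i$. The duality gap is $x^Tz$. We measure the imbalance of $w$ by

$$\varphi(w)=\frac{f_{\max}(w)}{f_{\min}(w)},\qquad \kappa(w)=\frac{x^Tz}{f_{\min}(w)},$$

so that $\varphi(w)\le\kappa(w)\le n\varphi(w)$.

For every positive vector $t$ there is exactly one point $w[t]\in W$ with $f(w[t])=t$ (see [9] and section 4 of [12]). The *path through* $w$ is $w(a)=w[(1-a)f(w)]$, for $a<1$. The *step of order $r$ and size $\alpha>0$* leads from $w$ to

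$$\hat w=\sum_{j=0}^r\frac{\alpha^j}{j!}\,w^{(j)}(0). \tag{2}$$

Call a move from $w\in W$ to $\hat w\in W$ *descending* if

$$\hat x_i/x_i+\hat z_i/z_i\le2,\qquad i=1,\dots,n. \tag{3}$$

Equivalently, $Z(\hat x-x)+X(\hat z-z)\le0$. For a step of order 1 the left side of (3) equals $2-\alpha$, so every affine scaling step that stays in $W$ is descending. The same holds for the direction of [6].

The following lemma lets us build examples in terms of $\kappa$ alone.

**Lemma 2.1:** *Let $(P)$ have $n_0$ variables, and let $w^0\in W$ and $\varphi\ge2$. There is a problem $(P')$ with at most $n_0+\kappa(w^0)/\varphi$ variables, linear if $(P)$ is, and a starting point for it with ratio at most $\varphi$, such that:*

*(a) Steps (2) give the same gaps on both problems and leave the interior at the same iteration.*

*(b) Every sequence of descending moves for $(P')$ gives one for $(P)$ with the same gaps.*

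**Proof:** Replace $x_i$ by $k_i=\lceil f_i(w^0)/(\varphi f_{\min}(w^0))\rceil$ copies constrained to be equal. The dual equations then say that the dual slacks of the copies add up to $z_i$. Giving each copy the slack $z_i/k_i$ is a linear map that takes paths to paths, which proves (a). It takes $w^0$ to a point with all products in $[f_{\min},\varphi f_{\min}]$. For (b), add the inequalities $Z(\hat x-x)+X(\hat z-z)\le0$ over the copies. $\square$

The idea of the examples is as follows. If $x-z=g$ and $xz$ is small, then $x+z$ is close to $|g|$. A chain of $d$ such pairs therefore folds a monotone quantity into one that changes sign about $K=2^d$ times. One large product drives the chain, and $\kappa$ is of order $K^2$. Every sign change wears down the product of the last pair, and a smaller product makes the next sign change more expensive. For $r=1$ the total cost turns out to be $K^2$ steps.

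## 3. The Example and Lower Bound for Affine Scaling

Let $d\ge3$ and $c_j=2^{d-j}$. The variables are $x_0$ and $x_j^+,x_j^-$ for $1\le j\le d$, so $n=2d+1$. With the abbreviations $R_0=x_0$, $R_j=x_j^++x_j^-$ and $g_j=x_j^+-x_j^-$, the problem is

$$(P_d)\qquad\text{minimize }\sum_{j=0}^dc_jR_j\quad\text{subject to } g_j-R_{j-1}=-c_{j-1}\ \ (1\le j\le d),\quad x\ge0.$$

With $y_{d+1}=0$, the dual slacks are

$$z_0=c_0+y_1,\qquad z_j^\pm=c_j+y_{j+1}\mp y_j. \tag{4}$$

The starting point $w^0$ is determined by

$$x_0=2c_0,\qquad x_j^-=z_j^+=\frac1{64c_j}\quad(1\le j\le d). \tag{5}$$

The matrix has entries $0,\pm1$, and all entries of $b$, $c$ and $w^0$ have $O(d)$ bits.

**Theorem 3.1:** *We have $w^0\in W$ and $\kappa(w^0)\le4^{d+4}$. Every sequence of descending moves from $w^0$ that halves the duality gap has at least $2^{2d-7}=2^{n-8}$ moves.*

The proof is given after the following consequence.

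**Corollary 3.2:** *Let $\varphi\ge2$, $n\varphi\ge2^{15}$ and $n\ge2\log(n\varphi)$. There is a linear program with at most $n$ variables, and a start with ratio at most $\varphi$, from which primal-dual affine scaling needs at least $2^{-18}n\varphi$ iterations to halve the gap, whatever positive step sizes are used.*

**Proof:** Take the largest $d$ with $4^{d+4}\le n\varphi/2$ and apply lemma 2.1 to $(P_d)$. The number of variables is at most $2d+1+n/2\le n$, and $2^{2d-7}>2^{-18}n\varphi$. $\square$

The case $r=1$ of theorem 4.1 below gives the matching upper bound $O(n\varphi)$. Theorem 3.1 rests on three lemmas. We call the products $x_j^\pm z_j^\pm$ *small*.

**Lemma 3.3:** *The point $w^0$ lies in $W$, its small products lie in $[\frac1{64},\frac1{16}]$, and its gap is at most $4c_0^2$.*

**Proof:** We have $g_1=2c_1$ and $g_{j+1}=g_j+2x_j^--c_j$. Hence $0\le g_j-2c_j\le\frac1{32}$, and $x_j^+=g_j+x_j^-\in[2c_j,3c_j]$. From $y_j=c_j+y_{j+1}-z_j^+$ we get $0<y_j<2c_j-1$, so $z_j^-\in[c_j,4c_j]$. This bounds the small products. Finally $2c_0^2<x_0z_0<4c_0^2-2c_0$, while the small products add up to at most $d/8$. $\square$

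**Lemma 3.4:** *Consider a continuous curve in $W$ that starts at $w^0$, keeps all small products at most $\frac1{16}$, and ends with gap at most $2c_0^2$. Let $K=2^{d-3}$. There are $K+1$ successive points on the curve at which alternately $g_d\ge1$ and $g_d\le-1$. At these points we have alternately $x_d^+\ge1$ and $z_d^+\ge1$.*

**Proof:** By (4), $|y_j|<c_j+y_{j+1}$. Backward induction gives $|y_j|<2c_j-1$, and hence $c_j+y_{j+1}\ge1$. So one of $z_j^\pm$ is at least 1, and one of $x_j^\pm$ is at most $\frac1{16}$. It follows that

$$|g_j|-c_j\le g_{j+1}\le|g_j|-c_j+\tfrac18\qquad(1\le j<d). \tag{6}$$

Call $g_j$ *high* if $g_j\ge2c_j-1$ and *low* if $g_j\le-(2c_j-1)$. By (6), $g_{j+1}$ is high when $g_j$ is high or low, and $g_{j+1}$ is low when $|g_j|\le\frac12$. Each passage of $g_j$ between high and low therefore gives two passages of $g_{j+1}$. Since $g_3$ is high at $w^0$, the first assertion follows once we show that $g_2$ reaches $\frac12$.

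Suppose that $g_2>\frac12$ on the whole curve. By (6) and continuity, $g_1>c_1$ throughout. Then $x_1^+,x_2^+>\frac12$, so $z_1^+,z_2^+<\frac18$. By (4),

$$y_2=c_2+y_3-z_2^+>\tfrac78,\qquad y_1=c_1+y_2-z_1^+>c_1 .$$

Thus $x_0z_0>(c_0+c_1)^2=\frac94c_0^2$ on the whole curve, a contradiction.

If $g_d\ge1$ then $x_d^+\ge1$. If $g_d\le-1$ then $x_d^-\ge1$, so $z_d^-\le\frac1{16}$ and $z_d^+=2-z_d^-\ge1$. $\square$

**Lemma 3.5:** *Consider a polygonal curve of positive pairs $(x,z)\in\mathbb R^2$ with $N$ segments, each satisfying (3). Then $xz$ is nonincreasing along it. If $xz\le\frac1{16}$ initially, and there are $K+1$ successive points at which alternately $x\ge1$ and $z\ge1$, then $N\ge K^2/2$.*

**Proof:** Condition (3) says that $\ln(xz)$ has nonpositive derivative at the beginning of a segment. This function is concave on the segment. So it is nonincreasing, and every subsegment also satisfies (3).

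Cut the curve at the given points. Let $\ell_j$ be the value of $-\ln(xz)$ at point $j$, for $0\le j\le K$. Let $N_j$ be the number of pieces between points $j-1$ and $j$. Then $\ell_0>2$ and $\sum N_j\le N+K-1$.

Between points $j-1$ and $j$, one coordinate grows from at most $e^{-\ell_{j-1}}$ to at least 1. Let $1+q_1,\dots,1+q_{N_j}$ be the factors by which the pieces multiply it. By (3), $|q_k|<1$, and the other coordinate is multiplied by at most $1-q_k$. Hence

$$\ell_{j-1}\le\sum_k|q_k|\le N_j,\qquad \ell_j-\ell_{j-1}\ge\sum_kq_k^2\ge\frac{\ell_{j-1}^2}{N_j}.$$

These inequalities give

$$\frac1{\ell_{j-1}}-\frac1{\ell_j}\ge\frac1{N_j+\ell_{j-1}}\ge\frac1{2N_j}.$$

Summing over $j$ yields $\sum1/N_j\le1$. By the Cauchy–Schwarz inequality $\sum N_j\ge K^2$, so $N\ge K^2-K+1\ge K^2/2$. $\square$

**Proof (Theorem 3.1):** Lemma 3.3 gives $\kappa(w^0)\le256c_0^2=4^{d+4}$. Join the iterates by segments. By the first part of lemma 3.5, the resulting curve satisfies the hypotheses of lemma 3.4. The second part of lemma 3.5, applied to $(x_d^+,z_d^+)$ with $K=2^{d-3}$, gives the bound. $\square$

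## 4. An Upper Bound for the Power Series Algorithm

From here on $r$ is fixed, $\nu$ and $\gamma_r$ are as in (1), and implied constants depend only on $r$. Note that $\nu\le r$ and $2\nu\in\{r+1,r+2\}$. The algorithm repeats (2) with a constant $\alpha$.

**Theorem 4.1:** *There is $\beta_r>0$ with the following property. Let $w^0\in W$, $\kappa=\kappa(w^0)$, $T\ge1$ and*

$$\alpha\le\beta_r\min\left\{\kappa^{-\gamma_r}T^{-1/(2\nu-1)},\ \kappa^{-1/2}T^{-1/r}\right\}. \tag{7}$$

*Then for $k\le\lceil T/\alpha\rceil$ we have $w^k\in W$, and each $f_i(w^k)$ is within a factor 2 of $(1-\alpha)^kf_i(w^0)$.*

With equality in (7), the gap is therefore multiplied by at most $2e^{-T}$ in

$$O\left((\sqrt\kappa\,T)^{1+\frac1{2\nu-1}}+\sqrt\kappa\;T^{1+\frac1r}\right) \tag{8}$$

iterations. For odd $r$ this is essentially the bound of [12]. For even $r$ we have $2\nu-1=r+1$, and both terms improve on it.

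The proof needs two lemmas. The first compares the paths $w(a)$ and $\hat w(a)$ through two consecutive iterates.

**Lemma 4.2:** *Let $w\in W$, $\kappa=\kappa(w)$, and let $\alpha\sqrt\kappa$ be sufficiently small. Then $\hat w\in W$, and the following hold for each $x_i$ and likewise for each $z_i$.*

*(a) For complex $|a|<1/(8\sqrt\kappa)$, the function $x_i(a)$ is holomorphic and $|x_i(a)/x_i-1|\le2\sqrt\kappa\,|a|$.*

*(b) For $|a|\le1/(32\sqrt\kappa)$, the function $\hat x_i(a)$ is holomorphic and equals $x_i(\alpha+(1-\alpha)a)+O\big((\alpha\sqrt\kappa)^{r+1}\big)x_i$.*

**Proof:** Put $s=f(w)$ and $\|v\|_w=\|S^{-1/2}v\|_2/\sqrt{f_{\min}(w)}$ for $v\in\mathbb C^n$. Then $\|s\|_w=\sqrt\kappa$. Let $\xi=\xi(v)$ and $\zeta=\zeta(v)$ solve

$$Z\xi+X\zeta=v,\qquad A\xi=0,\qquad \zeta-Q\xi\in\mathrm{range}\,A^T .$$

Since $\bar\xi^T\zeta\ge0$, both $\|Z\xi\|_w$ and $\|X\zeta\|_w$ are at most $\|v\|_w$. So are all ratios $|\xi_i|/x_i$ and $|\zeta_i|/z_i$. For the componentwise product this gives

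$$\|\xi(v)\circ\zeta(v')\|_w\le\|v\|_w\|v'\|_w . \tag{9}$$

Let $\eta=\|t-s\|_w<\frac18$. By (9), the map $v\mapsto t-s-\xi(v)\circ\zeta(v)$ is a $\frac12$-contraction of the ball of radius $2\eta$. Its fixed point $v[t]$ is a uniform limit of polynomials in $t$, and so is holomorphic. For real $t$, the pair $(x+\xi(v[t]),z+\zeta(v[t]))$ is positive and has products $t$. It therefore extends $(x[t],z[t])$ holomorphically, with relative changes at most $2\eta$. This proves (a).

By Cauchy's estimate, the $j$th Taylor coefficient $v_j$ of $v[(1-a)s]$ has norm at most $(8\sqrt\kappa)^j$. Hence $\hat w\in W$. By (9), the vector

$$f(\hat w)-(1-\alpha)s=\sum_{j,k\le r<j+k}\alpha^{j+k}\,\xi(v_j)\circ\zeta(v_k)$$

has norm $O((\alpha\sqrt\kappa)^{r+1})$. In (b), the vectors $(1-a)f(\hat w)$ and $(1-a)(1-\alpha)s$ both lie within $\frac1{16}$ of $s$. In that ball $x_i[t]/x_i$ has a bounded derivative, again by Cauchy's estimate. This proves (b). $\square$

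Let $0<\rho\le1$ and $\delta=\alpha/\rho$. Call the index $i$ *$\rho$-regular* for a step if the following hold for $x_i$ and likewise for $z_i$:

- (R1) On $|a|\le2\rho$, $x_i(a)$ is holomorphic and $|x_i(a)/x_i-1|\le\frac12$.
- (R2) On $|a|\le\rho$, $\hat x_i(a)$ is holomorphic and equals $x_i(\alpha+(1-\alpha)a)+O(\delta^{r+1})x_i$.

By lemma 4.2, every index is $\rho$-regular if $\rho\le1/(32\sqrt\kappa)$ and $\delta$ is small. For a fixed index $i$, put

$$[j,k]=\alpha^{j+k}\,\frac{x_i^{(j)}(0)\,z_i^{(k)}(0)}{x_iz_i}.$$

Condition (R1) alone gives $[j,k]=O(\delta^{j+k})$ and, for small $\delta$, the positivity of $\hat x_i$ and $\hat z_i$. Since $x_i(a)z_i(a)=(1-a)x_iz_i$, it also gives

$$\frac{\hat x_i\hat z_i}{x_iz_i}=1-\alpha+\sum_{j,k\le r<j+k}\frac{[j,k]}{j!\,k!}=1-\alpha+O(\delta^{r+1}). \tag{10}$$

The next lemma separates the part of this error that accumulates from the part that telescopes.

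**Lemma 4.3:** *There are a constant $\sigma_r\ne0$, with $\sigma_1=1$, and a linear combination $B_i(w)$ of the brackets with $j+k\in\{r,r+1\}$, whose coefficients depend only on $r$, such that the following holds. If $i$ is $\rho$-regular and $\delta$ is sufficiently small, then*

$$\ln\frac{f_i(\hat w)}{(1-\alpha)f_i(w)}=B_i(\hat w)-B_i(w)+\sigma_r[\nu,\nu]+O(\delta^{2\nu+1}+\alpha\delta^r). \tag{11}$$

*Moreover, $B_i(w)$ and $B_i(\hat w)$ are $O(\delta^r)$.*

**Proof:** Let $[j,k]^\wedge$ be the bracket formed at $\hat w$. Define $\mathcal D[j,k]=[j+1,k]+[j,k+1]$, and extend $\mathcal D$ linearly. By (R2) and Cauchy's estimate,

$$\alpha^j\hat x_i^{(j)}(0)=\alpha^j(1-\alpha)^jx_i^{(j)}(\alpha)+O(\delta^{j+r+1})x_i ,$$

and likewise for $z_i$. Use (10), and expand $x_i^{(j)}(\alpha)z_i^{(k)}(\alpha)$ about 0. For $j+k\in\{r,r+1\}$ we obtain

$$[j,k]^\wedge-[j,k]=\mathcal D[j,k]+\tfrac12\mathcal D^2[j,k]+O(\delta^{r+3}+\delta^{2r+1}+\alpha\delta^r). \tag{12}$$

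This error is within the one allowed in (11).

Write $U\equiv V$ if, up to that error, $U-V$ is a fixed linear combination of the left sides of (12). For $j+k=r+1$ we have $\mathcal D^2[j,k]=O(\delta^{r+3})$, so $\mathcal D[j,k]\equiv0$. For $j+k=r$ this gives $\mathcal D^2[j,k]\equiv0$, and then $\mathcal D[j,k]\equiv0$ as well. Consequently

$$[j,k]\equiv(-1)^j\,[0,j+k]\qquad\text{when } j+k\in\{r+1,r+2\}.$$

Up to the allowed error, the left side of (11) is the sum in (10), and the terms with $j+k>2\nu$ can be dropped. The terms with $j+k=r+1$ contribute $[0,r+1]$ times

$$\sum_{j=1}^r\frac{(-1)^j}{j!\,(r+1-j)!}=-\frac{1+(-1)^{r+1}}{(r+1)!}.$$

For odd $r$ this proves (11), with $\sigma_r=2(-1)^{\nu+1}/(2\nu)!$.

For even $r$ this coefficient is zero. The terms with $j+k=r+2=2\nu$ contribute $[0,2\nu]$ times

$$\sum_{j=2}^{2\nu-2}\frac{(-1)^j}{j!\,(2\nu-j)!}=\frac{2(r+1)}{(2\nu)!}.$$

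So (11) holds with $\sigma_r=2(r+1)(-1)^\nu/(2\nu)!$. The bounds on $B_i$ follow from (R1) and (12). $\square$

**Proof (Theorem 4.1):** Take $\rho=1/(64\sqrt\kappa)$, so that $\delta\le64\beta_r$. Suppose that the claim holds up to some $k<\lceil T/\alpha\rceil$. Then $\kappa(w^l)\le4\kappa$ for $l\le k$. By lemma 4.2, $w^{k+1}\in W$ and all indices are $\rho$-regular at these steps. Summing (11) and using $[\nu,\nu]=O(\delta^{2\nu})$, we find

$$\left|\ln\frac{f_i(w^{k+1})}{(1-\alpha)^{k+1}f_i(w^0)}\right|=O\big(T\kappa^\nu\alpha^{2\nu-1}+T\kappa^{r/2}\alpha^r\big).$$

By (7), this is at most $\ln2$ if $\beta_r$ is small. $\square$

## 5. A Lower Bound for the Power Series Algorithm

We say that a step size *fails* on a problem and starting point if the algorithm produces a point outside $W$ before any interior iterate has halved the gap. In this section the data may be real.

**Theorem 5.1:** *For each $r\ge1$ there is a constant $C$ with the following property. For every $\alpha\in(0,1]$, with $\ell=\ln(3/\alpha)$, the constant step size $\alpha$ fails on some convex quadratic program with at most $\ell^C$ variables, from a starting point with $\kappa(w^0)\le\alpha^{-1/\gamma_r}\ell^C$.*

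**Corollary 5.2:** *For each $r$ there are $\beta,C'>0$ such that the following holds whenever $\varphi\ge2$ and $n\ge\ln^{C'}(3n\varphi)$. Consider all convex quadratic programs with at most $n$ variables and all starting points with ratio at most $\varphi$.*

*(a) Every $\alpha\le\beta(n\varphi)^{-\gamma_r}$ halves the gap on all of them in $O(1/\alpha)$ iterations.*

*(b) Every $\alpha$ with $(n\varphi)^{-\gamma_r}\ln^{C'}(3n\varphi)\le\alpha\le1$ fails on one of them.*

**Proof:** Part (a) is theorem 4.1 with $T=\ln4$. In (b) we have $\ell\le\ln(3n\varphi)$. For large $C'$, the problem of theorem 5.1 then has at most $n/2$ variables and $\kappa\le n\varphi/2$. Now apply lemma 2.1. $\square$

To prove theorem 5.1 we make the term $\sigma_r[\nu,\nu]$ in (11) drive one product almost to zero, while the other products stay under control. The example is assembled from simple parts.

A *gate* is a pair $(x_i,z_i)$ with *input* $g_i=x_i-z_i$ and *output* $R_i=x_i+z_i$. Put $p_i=4x_iz_i$. For a positive pair,

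$$R_i=\sqrt{g_i^2+p_i},\quad x_i=u(g_i,p_i),\quad z_i=u(-g_i,p_i),\quad\text{where } u(g,p)=\tfrac12\big(g+\sqrt{g^2+p}\,\big).$$

A *network* is a list of gates in which each input is a prescribed affine function of earlier outputs. Its paths are obtained by multiplying all $p_i$ by $1-a$, and its steps are given by (2). The iterates of a gate do not depend on later gates.

**Lemma 5.3:** *Suppose that a network of $N$ gates admits numbers $\lambda_i>0$ with*

$$\sum_i\lambda_i\big((\Delta R_i)^2-(\Delta g_i)^2\big)\ge0 \tag{13}$$

*for all differences of solutions of its linear equations. Let $\Lambda=\mathrm{diag}(\lambda)$. Then there is a convex quadratic program with $2N$ variables whose iterates, from the corresponding start, are $\tilde x=(x,\Lambda z)$ and $\tilde z=(\Lambda z,x)$.*

**Proof:** Solving the equations in order gives $\Lambda z=(G+K)x+q$, with $G$ symmetric and $K$ skew-symmetric. By (13), $G$ is positive semidefinite. Consider the $2N$-dimensional affine space of pairs

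$$\tilde x=(x,\ Kx+G\eta+q),\qquad\tilde z=(Gx+K\eta+q,\ \eta),\qquad x,\eta\in\mathbb R^N .$$

Any two directions in it satisfy

$$\Delta_1\tilde x^T\Delta_2\tilde z=\Delta_1x^TG\,\Delta_2x+\Delta_1\eta^TG\,\Delta_2\eta .$$

This form is symmetric and positive semidefinite. By symmetry it depends only on $\Delta_1\tilde x$ and $\Delta_2\tilde x$. Write the space of all $\Delta\tilde x$ as $\ker A$, and represent the form by a positive semidefinite $Q$. Then $\Delta\tilde z-Q\Delta\tilde x\in\mathrm{range}\,A^T$. By dimension, our affine space is the one defined by the equations of $W$, for suitable $b$ and $c$.

Setting $\eta=x$ gives the stated linear map. It takes paths to paths, and hence steps to steps. $\square$

**The network.** Its parameters are positive integers $M,d$ and a number $H>0$. Let $D_j=2^{d-j+1}M^2$ and $D=D_0$. The gates are:

- The *driver*, with input $g_0=0$. We use $\tau=10D-R_0$ as a clock.
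- The *fold gates* $1,\dots,d$, with $g_1=R_0-9D$ and $g_{j+1}=R_j-D_j$. Put $\theta=R_d$.
- The *ramp gates* $(x'_j,z'_j)$, with inputs $\theta-jM$, for $1\le j\le4M+1$ and $4\nmid j$.
- The *last gate* $(x_*,z_*)$, with input $g_*=H+\sum_j\omega_jx'_j$. For $j<4M$ we take $\omega_j=1,-2,1$ when $j\equiv1,2,3\pmod 4$ respectively, and $\omega_{4M+1}=-1$.

We start from $R_0=10D$, with $p_i=1$ at the fold and ramp gates and $p_*=1/M$.

Take $\lambda_i=1$ for the driver and the fold gates. Their part of (13) telescopes to $(\Delta\theta)^2$. With $\lambda_i=1/(8M)$ for the $3M+1$ ramp gates, the sum so far is at least

$$\tfrac12(\Delta\theta)^2+\tfrac1{8M}\sum_j(\Delta R'_j)^2 .$$

Since $\Delta g_*=\frac12\sum\omega_j\Delta R_j'-\frac12\Delta\theta$, we have $(\Delta g_*)^2\le\frac12(\Delta\theta)^2+\frac{6M+1}2\sum(\Delta R'_j)^2$. So (13) holds with $\lambda_*=1/(32M^2)$. Lemma 5.3 thus applies both with and without the last gate. The full problem has $O(d+M)$ variables and $\kappa(w^0)=O(D^2M^3)$.

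Let $\bar g_i(\tau)$ and $\bar\theta(\tau)$ be the values obtained when $p_i=0$ at all fold gates. For the fold and ramp gates these functions are piecewise linear, with slopes $\pm1$ and at most $2^d$ pieces. At a fold gate, $\bar g_i\equiv\pm\tau\pmod{4M^2}$. On $[0,2D]$, $\bar\theta$ is a triangle wave between $4M^2$ and $0$, and after that $\bar\theta=4M^2+\tau-2D$.

The function $\sum\omega_j\max(\theta-jM,0)$ consists of $M$ tents of height $M$, separated by intervals on which it vanishes. It turns negative at $\theta=(4M+1)M$, which $\bar\theta$ reaches at time $\tau_e=2D+M$. The feet of the tents are passed at the odd multiples of $M$ in $[0,2D]$. So the last gate meets $2^{d+1}M$ feet, whereas each $\bar g_i$ above has at most $2^d$ zeros.

We choose $H$ so that every foot lowers $p_*$. Put $U(v)=H+u(v,p)$ and

$$F(v;H,p)=U^{(\nu)}(v)\,(1/U)^{(\nu)}(v),\qquad J(H,p)=\int_{-\infty}^\infty F\,dv .$$

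**Lemma 5.4:** *For $p\in[\frac14,2]$ and $1\le j\le r$ we have $U^{(j)}/U=O((1+|v|)^{-j})$, and $F=O((1+|v|)^{-2})$, uniformly in $H$. There are $H_0,\beta_0>0$, depending only on $r$, such that $\sigma_rJ(H,p)\le-\beta_0$ for all $H\in[H_0,2H_0]$ and $p\in[\frac14,2]$.*

**Proof:** The estimates follow from $u=\frac12\sqrt p\,\exp(\mathrm{arsinh}(v/\sqrt p))$ and $U\ge u$. The function $J$ is continuous, and $J(H,p)=p^{1/2-\nu}J(H/\sqrt p,1)$. So it suffices to show that $\sigma_rJ(H,1)<0$ for all small $H$ or for all large $H$.

If $r=1$, then $\sigma_1=1$ and $J=-\int(U'/U)^2<0$. Let $r\ge2$, so that $\nu\ge2$. For $p=1$ we have $1/u=4(u-v)$, and dominated convergence gives

$$J(H,1)\to4\int(u^{(\nu)})^2>0\qquad(H\to0).$$

As $H\to\infty$, the function $H^2(1/U)^{(\nu)}$ stays bounded and tends pointwise to $-u^{(\nu)}$. Since $u^{(\nu)}$ is integrable,

$$H^2J(H,1)\to-\int(u^{(\nu)})^2<0\qquad(H\to\infty).$$

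One of these two signs is opposite to that of $\sigma_r$. $\square$

**The parameters.** Let $H\in[H_0,2H_0]$ and $M=\lceil\ell\rceil^{C_1}$, where the integer $C_1\ge2$ depends only on $r$. We write $O^*(\cdot)$ to hide a power of $\ell$ whose exponent depends on $r$ but not on $C_1$. We take $C_1$ large compared with these exponents, and then $\alpha$ small. The symbol $o(1)$ refers to $\alpha\to0$.

Put $h=\alpha D$, and let $d$ be the largest integer with $2^dh^{2\nu-1}\le M^{-1/2}$. Then

$$2^dh^{2\nu-1}=\Theta(M^{-1/2}),\qquad h^{2\nu}=\Theta(\alpha M^{3/2}),\qquad d\le2\ell,\qquad\ln M\le\ell . \tag{14}$$

In particular $hM^k\to0$ for every fixed $k$. Also $D^2=h^2/\alpha^2\le\alpha^{-1/\gamma_r}M^{O(1)}$. So the number of variables and $\kappa(w^0)$ are as theorem 5.1 requires.

Call a point *good* if all gates before the last are positive, $0\le\tau\le\tau_e+M/2$, and $p_i\in[\frac14,2]$ at the fold and ramp gates. At such a point, let $\partial=(2/R_0)\,d/da$ denote differentiation along the path through it, with the factor $2/R_0$ held fixed. At $a=0$,

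$$\partial\tau=1,\qquad\partial^j\tau=O(1/D)\ \ (j\ge2),\qquad\partial p_i=O(p_i/D),\qquad\partial^2p_i=0 . \tag{15}$$

Put $E_i=(\partial^\nu x_i/x_i)(\partial^\nu z_i/z_i)$, so that $[\nu,\nu]=(\alpha R_0/2)^{2\nu}E_i$.

**Lemma 5.5:** *The following hold at a good point.*

*(a) Every fold or ramp gate has $E_i=O^*\big((1+|\bar g_i(\tau)|)^{-2}\big)$.*

*(b) We have $\partial^jg_*=O^*(1)$ for $1\le j\le r$. If $\tau\le\tau_e-\ell+1$ then $g_*\ge H/2$. If $\tau\ge\tau_e+\ell$ then $g_*<-1$.*

*(c) Let $\tau\le\tau_e-\ell+1$, and let the last gate be positive with $p_*\le2/M$. Let $\tau^\circ$ be the odd multiple of $M$ nearest to $\tau$, and let $p$ belong to the ramp gate with $\bar g_i(\tau^\circ)=0$. Put $v=\pm(\tau-\tau^\circ)$, with a suitable sign depending only on $\tau^\circ$. Then $E_*=O^*((1+|v|)^{-2})$, and if $\tau^\circ\ne\tau_e$,*

$$E_*=F(v;H,p)+O^*\Big(\frac1{M(1+|v|)}\Big). \tag{16}$$

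**Proof:** (a) For $p\in[\frac14,2]$, the function $\sqrt{g^2+p}$ has bounded partial derivatives of each positive order, and its derivative in $g$ is at most 1 in absolute value. Along the fold gates, the chain rule therefore gives

$$|\partial^jR_i|\le|\partial^jg_i|+O\Big(\big(1+\max_{1\le l<j}|\partial^lg_i|\big)^j\Big).$$

By induction on $j$, using $d\le2\ell$, all fold and ramp gates have $\partial^jg_i=O^*(1)$ for $1\le j\le r$. Since $0\le R_i-|g_i|\le\sqrt2$, they also have $|g_i-\bar g_i|=O(d)$.

Now use

$$\ln x_i,\ \ln z_i=\tfrac12\ln(p_i/4)\pm\mathrm{arsinh}(g_i/\sqrt{p_i}). \tag{17}$$

Partial derivatives of the right side that involve $g_i$ are $O(1/(1+|g_i|))$. The others are bounded and come with a factor $\partial p_i=O(1/D)$, while $|g_i|=O(D)$. So $\partial^j\ln x_i$ and $\partial^j\ln z_i$ are $O^*(1/(1+|\bar g_i|))$, and (a) follows.

(b) Write $V\simeq V'$ if $\partial^j(V-V')=O^*(1/M)$ for $0\le j\le r$. At a fold or ramp gate with $|g_i|\ge M/4$, the quantity

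$$x_i-\max(g_i,0)=\tfrac12(R_i-|g_i|)$$

and its first $r$ derivatives are $O^*(1/|g_i|)$. Over all such ramp gates these errors add up to $O^*(M^{-1}\ln M)=O^*(1/M)$. With $\tau^\circ$ and $p$ as in (c), there are three cases.

1. $|\tau-\tau^\circ|\le M/2$. All fold gates have $|g_i|\ge M/4$, so $\theta\simeq\bar\theta(\tau)$. All ramp gates but one also have $|g_i|\ge M/4$. Using $u(v,p)-v=u(-v,p)$, we get $g_*\simeq H+u(v,p)$ if $\tau^\circ\ne\tau_e$, and $g_*\simeq H-u(\tau-\tau_e,p)$ if $\tau^\circ=\tau_e$. By (15), we may differentiate these expressions as if $p$ were constant and $\partial=d/d\tau$.
2. $\bar\theta$ is within $M/2$ of $jM$ with $4\mid j$. Then $g_*\simeq H$.
3. $\bar\theta$ is within $M/2$ of $jM$ with $j\equiv2\pmod4$. Then $g_*\simeq H+M-R'_j$, and $g_*\ge M/4$.

Part (b) follows, because $u(v,p)=O(1/\ell)$ for $v\le-\ell+1$ and $u(v,p)\ge\ell$ for $v\ge\ell$.

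(c) Since $g_*\ge H/2$ and $p_*\le2/M$, we have $x_*\simeq g_*$. From $z_*=p_*/(4x_*)$ we get

$$\partial^\nu z_*/z_*=x_*\,\partial^\nu(1/x_*)+O^*(1/M).$$

So, up to $O^*(1/M)$, each factor of $E_*$ is a polynomial without constant term in the ratios $\partial^jx_*/x_*$, $1\le j\le\nu$.

In case 1 with $\tau^\circ\ne\tau_e$, these ratios equal $(\pm1)^jU^{(j)}/U+O^*(1/M)$. The estimates of lemma 5.4 then give (16). In case 1 with $\tau^\circ=\tau_e$, the ratios are $O^*(1/(1+|v|))$. In cases 2 and 3 they are $O^*(1/M)$ and $M/2\le|v|\le M$, so both $E_*$ and $F$ are $O^*(M^{-2})$. $\square$

**Proof (Theorem 5.1):** First let $\alpha$ be small, and use the network above. Each step multiplies $R_0$ by $1-\alpha/2+O(\alpha^2)$. Hence the clock advances by $h_k(1+O(\alpha))$ at step $k$, where $h_k=\alpha R_0^k/2$.

Let $N_1$ and $N_2$ be the first iterations with $\tau\ge\tau_e-\ell$ and $\tau\ge\tau_e+\ell$. For $k\le N_2$ we have $R_0^k\ge8D-2M$, so $3h\le h_k\le5h$ and $(1-\alpha)^k\ge0.6$. Also $N_2=O(1/\alpha)$ and $N_2-N_1=O(\ell/h)$. The driver alone keeps the gap of any interior iterate up to $N_2$ above half its initial value. So it suffices to show that one of these iterates is not interior.

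Put $\rho=1/(DM^4)$, so that $\delta=hM^4$. By (14), $N_2(\delta^{2\nu+1}+\alpha\delta^r)+\delta^r=o(1)$. If gate $i$ is $\rho$-regular for the first $k\le N_2$ steps, lemma 4.3 therefore gives

$$\ln\frac{p_i^k}{(1-\alpha)^kp_i^0}=\sigma_r\sum_{l<k}h_l^{2\nu}E_i(w^l)+o(1). \tag{18}$$

*Step 1: the iterates up to $N_2$ are good.* Omit the last gate. At a good point the remaining problem has $\kappa=O(D^2M)$. By lemma 4.2, the next iterate is positive and all gates are $\rho$-regular.

Fix a fold or ramp gate. On each linear piece of $\bar g_i$, the sum of $(1+|\bar g_i|)^{-2}$ over the iterates is $O(1/h)$. By lemma 5.5(a), as long as the iterates are good, the sum in (18) is

$$O^*(2^dh^{2\nu-1})=O^*(M^{-1/2})=o(1).$$

So $p_i$ stays in $[\frac14,2]$, and the claim follows by induction. These iterates do not depend on $H$.

*Step 2: the last product becomes very small.* We show by induction that the last gate is positive with $p_*\le2/M$ up to iteration $N_1$. Consider a step that starts from such an iterate. There $g_*\ge H/2$ by lemma 5.5(b).

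We have $\sum|\omega_j|x'_j=O(M^3)$. Lemma 4.2, applied without the last gate, gives

$$|g_*(a)-g_*|=O(M^{-1/2})\qquad(|a|\le2\rho),$$

$$\hat g_*(a)-g_*(\alpha+(1-\alpha)a)=O\big(M^3(h\sqrt M)^{r+1}\big)=O(\delta^{r+1})\qquad(|a|\le\rho).$$

Now $x_*(a)=u(g_*(a),(1-a)p_*)$ and $z_*(a)=(1-a)p_*/(4x_*(a))$. In the region concerned, $u$ is holomorphic with bounded first derivatives. So the first estimate gives (R1), and with it positivity after the step. The second estimate and (10) give (R2). Thus (18) applies to the last gate.

Divide $[0,2D]$ into $2^{d+1}M$ cells of length $2M$, centered at the odd multiples of $M$. A cell contains $O(M/h)$ iterates. Across it, $h_l$ and the number $p$ in (16) change by factors $1+o(1)$, by (10). The error terms in (16) contribute $h^{2\nu-1}O^*(1/M)$ to the sum in (18). The main terms form a Riemann sum for $J$, whose integrand is continuous and uniformly $O((1+|v|)^{-2})$. By lemma 5.4, every complete cell therefore contributes

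$$h_l^{2\nu-1}\big(\sigma_rJ(H,p)+o(1)\big)\le-\beta_0h^{2\nu-1}.$$

By lemma 5.5(c), an incomplete cell contributes $O^*(h^{2\nu-1})=o(1)$, and so does the stretch between $2D$ and $\tau_e-\ell$. Hence $p_*\le2/M$ persists, which completes the induction.

Adding up all cells and using (14), we get $p_*\le\exp(-\Omega(\sqrt M))$ at iteration $N_1$. Since $x_*\ge H/2$ there,

$$z_*^{N_1}\le\exp(-\Omega(\sqrt M)). \tag{19}$$

*Step 3: the last gate cannot follow its input through zero.* Suppose that the iterates up to $N_2$ are interior, and let $N_1\le k<N_2$. Uniformly in $p>0$, the $j$th derivative of $\mathrm{arsinh}(g/\sqrt p)$ in $g$ is $O(|g|^{-j})$. Apply this in (17) with the argument $g_*(a)/\sqrt{1-a}$. The derivatives of this argument are $O^*(1)$, by lemma 5.5(b) and $|g_*|=O(D)$. We obtain

$$\partial^jz_*/z_*=O^*\big((1+1/|g_*|)^j\big)\qquad(1\le j\le r).$$

Write $g_*^k=H+Y_k$, where $Y_k$ does not depend on $H$. Then there is $\Gamma=O^*(1)$, at least 1 and independent of $H$, such that

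$$\ln\frac{z_*^{k+1}}{z_*^k}\le r\ln\Big(1+\Gamma h+\frac{\Gamma h}{|H+Y_k|}\Big).$$

Whatever $Y_k$ is, the average of the right side over $H\in[H_0,2H_0]$ is $O(\Gamma h\ln(1/h))=O^*(h)$. There are $O(\ell/h)$ values of $k$. So we can fix $H$ for which the right sides add up to $O^*(1)$.

For this $H$, (19) gives $z_*^{N_2}<1$. But $g_*^{N_2}<-1$ by lemma 5.5(b), so $x_*^{N_2}=g_*^{N_2}+z_*^{N_2}<0$. This contradiction proves the theorem for all $\alpha$ below some $\alpha_r>0$.

For $\alpha\in[\alpha_r,1]$, take a driver with $R_0=1$ and one more gate with input $g_1=R_0-1+\alpha/4$. Condition (13) holds with $\lambda_i=1$. After one step $\hat R_0\le1-\alpha/2$, so $\hat g_1\le-\alpha/4$, while $\hat z_1=O(p_1)$. If $p_1$ is a small constant depending only on $r$, then $\hat x_1<0$. Enlarging $C$ covers this case. $\square$

## 6. Concluding Remarks

The centered start assumed in section 3 of [12] cannot be replaced by a better line search. By theorem 3.1, a method that is polynomial from every interior start must sometimes violate (3), that is, it must aim to increase some product. The exponent of $n\varphi$ in [12] is optimal for odd orders with a constant step. For even orders it drops to $(r+2)/(2r+2)$ and no further. In particular, passing from order 2 to order 3 does not change it.

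Arbitrarily high orders do not remove the obstruction if no product is allowed to increase. Suppose that a curve of polynomial arcs in $W$ halves the gap of $(P_d)$ from $w^0$, with all products nonincreasing along it. By lemma 3.4, $g_d$ changes sign at least $2^{d-3}$ times. So the degrees of the arcs add up to at least $2^{d-3}=\Omega(\sqrt{\kappa(w^0)})$.

Three questions are not settled here:

1. Our lower bounds concern halving the gap. They do not determine the exponent of $T$ in (8).
2. For $r\ge2$, a step can increase a product. We do not know whether adaptive step sizes can exploit this to make the dependence on $\varphi$ polylogarithmic.
3. Separate primal and dual step sizes, which [12] suggests for practical use, can violate (3). They are not covered by theorem 3.1.

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig. Log-barrier interior point methods are not strongly polynomial. *SIAM Journal on Applied Algebra and Geometry*, 2:140–178, 2018.

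[2] X. Allamigeon, S. Gaubert, and N. Vandame. No self-concordant barrier interior point method is strongly polynomial. arXiv:2201.02186, 2022.

[3] A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 26:193–205, 2001.

[4] A. Deza, E. Nematollahi, and T. Terlaky. How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. *Mathematical Programming*, 113:1–14, 2008.

[5] E. Hairer, C. Lubich, and G. Wanner. *Geometric numerical integration*. Springer, second edition, 2006.

[6] B. Jansen, C. Roos, and T. Terlaky. A polynomial primal-dual Dikin-type algorithm for linear programming. *Mathematics of Operations Research*, 21:341–353, 1996.

[7] V. Klee and G.J. Minty. How good is the simplex algorithm? In O. Shisha, editor, *Inequalities III*, pages 159–175. Academic Press, 1972.

[8] M. Kojima, S. Mizuno, and A. Yoshise. An $O(\sqrt nL)$ iteration potential reduction algorithm for linear complementarity problems. *Mathematical Programming*, 50:331–342, 1991.

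[9] N. Megiddo. Pathways to the optimal set in linear programming. In N. Megiddo, editor, *Progress in mathematical programming*, pages 131–158. Springer, 1989.

[10] N. Megiddo and M. Shub. Boundary behavior of interior point algorithms in linear programming. *Mathematics of Operations Research*, 14:97–146, 1989.

[11] S. Mizuno and A. Nagasawa. A primal-dual affine-scaling potential-reduction algorithm for linear programming. *Mathematical Programming*, 62:119–131, 1993.

[12] R.D.C. Monteiro, I. Adler, and M.G.C. Resende. A polynomial-time primal-dual affine scaling algorithm for linear and convex quadratic programming and its power series extension. *Mathematics of Operations Research*, 15:191–214, 1990.

[13] K.G. Murty. Computational complexity of complementary pivot methods. *Mathematical Programming Study*, 7:61–73, 1978.

[14] Z. Sun and C.-W. Shu. Strong stability of explicit Runge–Kutta time discretizations. *SIAM Journal on Numerical Analysis*, 57:1158–1182, 2019.

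[15] M.J. Todd. A lower bound on the number of iterations of primal-dual interior-point methods for linear programming. In D.F. Griffiths and G.A. Watson, editors, *Numerical Analysis 1993*, pages 237–259. Longman, 1994.

[16] M.J. Todd and Y. Ye. A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. *Annals of Operations Research*, 62:233–252, 1996.
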